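# LILI Clustering Without Honesty: Universal Consistency, Efficiency and Sharp Rates for the Average Treatment Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit Inferior Leaf Interval (LILI) clustering estimates the average treatment effect (ATE) by grouping instances that share a leaf in almost all of $K$ trees. Its existing convergence theorem gives no rate, assumes Lipschitz continuity, and needs a sample size $n$ exponential in $K$. We analyze the method when the forest is an arbitrary function of the data used for estimation. We prove consistency without smoothness, under a polynomial condition on $n$ that cannot be weakened in general. We then prove a finite-sample expansion around the efficient influence function, valid for all forests at once. For bounded-size trees that jointly resolve the covariate space, matching lower bounds give the exact rate exponent for all Hölder orders up to one and every dimension $d$. In the Lipschitz case the exponent of the original algorithm is $\min\{1/2,\,2/(d+2)\}$. Re-clustering the small clusters with a doubled tolerance raises it to $\min\{1/2,\,4/(d+5),\,2/d\}$. This equals the exponent for honest forests in every dimension except four. No assumption is made on the covariate distribution.

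**Keywords:** Causal Inference, Causal Forest, Average Treatment Effect, Honesty, Semiparametric Efficiency

## 1 Introduction

When a randomized trial is unavailable, the effect of a treatment must be learned from records in which treated and untreated units differ systematically. The usual remedy is to compare only units with similar covariates. A good notion of similarity depends on the outcome, so one would like to learn it from the data. Using the same outcomes twice, however, can bias the comparison.

Existing theory for the average treatment effect (ATE) deals with this difficulty in three main ways. Matching methods fix the notion of similarity in advance (Abadie and Imbens, 2006; Iacus et al., 2012). Viel et al. (2025) show that nearest neighbor matching has bias $O(n^{-2/d})$ for $d\ge2$ and can be efficient for $d\le3$. They assume twice differentiable regressions and Lipschitz densities bounded away from zero. Debiased methods learn the nuisance functions on separate folds (Chernozhukov et al., 2018) or require a stable learner (Chen et al., 2022). With Hölder orders $a$ and $b$ for the outcome and the propensity, the rate $n^{-1/2}$ is impossible if $a+b<d/2$ (Robins et al., 2009), and sample-split higher-order estimators are efficient if $a+b>d/2$ (Liu et al., 2017). Tree-based methods rely on honesty (Wager and Athey, 2018). The efficiency theorems of Lin and Han (2025) cover forests, but require a regression adjustment and weights built without the outcomes. The risk bound of Yi and Bradic (2026) concerns stump forests learned on an independent sample, with additive regressions and uniform covariates.

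Dong, Fan and Gao (2025) proposed LILI clustering, which links the trees of a forest by counting how often two instances share a leaf. Their main theorem asserts that the estimated ATE converges in probability. It assumes a Lipschitz, strictly increasing conditional distribution function and $n(\alpha/2)^K\to\infty$, where $\alpha\le0.2$. None of the theory above applies to their estimator. Every cluster depends on every tree, so it depends on the outcomes averaged inside it, even when each tree is honest.

We therefore allow the forest to depend on the data in any way. Our contributions are:

- Consistency with no smoothness or monotonicity assumption, under a polynomial sample size condition (Theorem 5);
- A finite-sample linear expansion that holds for all forests and tolerances simultaneously (Theorem 8);
- A tolerance-doubling algorithm that is efficient, without honesty, stability or regression adjustment, when $\min(a,b)>1/2$ and $a+b>(d+1)/2$ (Theorem 9);
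- Lower bounds showing that these thresholds, the sample size condition and the resulting exponents are sharp (Theorem 10 and Corollary 11).

Several ingredients have precedents. Counting data-dependent partitions goes back to Lugosi and Nobel (1996), and Wager and Walther (2015) use it for forests. Yi and Bradic (2026) give a population product bound on the bias of a fixed forest partition. Zeng et al. (2024) quantify the bias caused by fixed strata that lack one treatment group. Random cuts are used by Geurts et al. (2006) and, for matching, by Iacus and Porro (2004). Coarsening further to recover unmatched units is familiar from coarsened exact matching (Iacus et al., 2012). To our knowledge, the exact cost of letting the forest see the outcomes has not been determined before.

Section 2 fixes the setting and Section 3 studies the clusters. Section 4 gives the convergence theorems, Section 5 shows that they are sharp, and Section 6 concludes. All proofs are in the Appendix.

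**Notation**: Bold letters are vectors and $\|\cdot\|$ is the maximum norm. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum. Throughout, $n\ge3$ and $\lambda=\ln^3n$. The relation $A\lesssim B$ means $A\le C(\ln n)^CB$ for large $n$, where $C$ depends only on the fixed parameters $d,a,b,\eta,L$. We write $A\approx B$ if $A\lesssim B\lesssim A$.

## 2 Preliminaries

This section describes the causal model and the original LILI estimator.

The instances $(\mathbf X_i,T_i,Y_i(0),Y_i(1))$, $i\le n$, are i.i.d., and we observe $\mathbf X_i$, $T_i\in\{0,1\}$ and $Y_i=Y_i(T_i)$. The covariates have an arbitrary distribution on $[0,1]^d$. Put $p(\mathbf x)=P(T=1\mid\mathbf X=\mathbf x)$, $\mu_t(\mathbf x)=E[Y(t)\mid\mathbf X=\mathbf x]$ and $ATE=E[Y(1)-Y(0)]$. We always assume the following.

- *Ignorability*: $T$ is independent of $(Y(0),Y(1))$ given $\mathbf X$;
- *Positivity*: $0<p(\mathbf X)<1$ almost surely;
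- *Boundedness*: $|Y(0)|,|Y(1)|\le1$.

The efficient influence function is
$$\psi=\mu_1(\mathbf X)-\mu_0(\mathbf X)-ATE+\frac{T(Y-\mu_1(\mathbf X))}{p(\mathbf X)}-\frac{(1-T)(Y-\mu_0(\mathbf X))}{1-p(\mathbf X)},$$
and $E\psi^2$ is the semiparametric efficiency bound (Hahn, 1998). Call $g$ *$a$-Hölder* if $|g(\mathbf x)-g(\mathbf y)|\le\|\mathbf x-\mathbf y\|^a$. For $a,b\in(0,1]$ and a fixed $\eta\in(0,1/4]$, let $\mathcal P(a,b)$ be the set of distributions for which $\mu_0,\mu_1$ are $a$-Hölder, $p$ is $b$-Hölder and $\eta\le p\le1-\eta$.

A tree is a recursive partition by cuts $\{x_j\le z\}$, possibly with no cut. A forest $\Theta_K$ consists of $K$ trees with at most $L$ leaves each. Let $D(\mathbf x,\mathbf y)$ be the number of trees that place $\mathbf x$ and $\mathbf y$ in different leaves. For a tolerance $f\in\{1,\dots,K\}$, the LILI of $\mathbf x$ is $\{\mathbf y:D(\mathbf x,\mathbf y)<f\}$. The default of Dong et al. (2025) corresponds to $f=\lceil\sqrt K\rceil$.

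A *pass with tolerance $t$* partitions a set of indices as follows. The smallest remaining index $i$ becomes a *center*. All remaining $j$ with $D(\mathbf X_i,\mathbf X_j)<t$ form its cluster and are removed. This is repeated until no index remains.

The *original algorithm* makes one pass with tolerance $f$ over the sample, which gives a partition $\mathcal I$. It discards every cluster that lacks a treated or a control instance. With $n_0$ the number of discarded instances, it returns
$$\widehat{ATE}=\sum_{I\text{ retained}}\frac{|I|}{n-n_0}\big(\hat\mu_1(I)-\hat\mu_0(I)\big),\tag{1}$$
where $\hat\mu_t(I)$ is the mean outcome in $I$ among instances with $T_i=t$. An empty sum is zero.

We call a forest *honest* if, given the covariates, it is independent of all treatments and outcomes. Honesty is assumed only in Corollary 11(2), as a benchmark.

## 3 Leaf Intervals and Tolerance Doubling

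We first introduce the modified algorithm. We then bound the number of clusters, the number of possible partitions, and the spread within clusters.

Discarding small clusters changes the population over which the effect is averaged. The following algorithm re-clusters their members instead.

> **Algorithm 1: LILI clustering with tolerance doubling**
>
> **Input:** the data, a forest $\Theta_K$ and a tolerance $f$.
> 1. Set $t=f$, $m=\lceil\ln^2n\rceil$, $R=\{1,\dots,n\}$ and $\mathcal I=\emptyset$.
> 2. Make a pass with tolerance $t$ over $R$.
> 3. If $t\le K$, add to $\mathcal I$ each cluster with at least $m$ members. If $t>K$, the pass has one cluster; add it.
> 4. Remove the added instances from $R$. If $R\neq\emptyset$, double $t$ and go to step 2.
>
> **Output:** the estimate (1) for the partition $\mathcal I$.

For either algorithm, let $M=|\mathcal I|$, counted before discarding. Let $I(i)$ be the cluster of instance $i$ and $c(i)$ its center. Write $\bar g_I$ for the mean of $g(\mathbf X_i)$ over $I$, and define
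$$\rho=\frac1n\sum_i\|\mathbf X_i-\mathbf X_{c(i)}\|,\qquad\delta(g)^2=\frac1n\sum_i\big(g(\mathbf X_i)-\bar g_{I(i)}\big)^2.$$
The description length of the forest is
$$H=KL\{4+2\ln(d+1)+\ln(1+n/L)\}.$$

**Lemma 1.** *(1) A pass with tolerance $t$ creates at most $(1+KL/t)^d$ clusters.*

*(2) Fix the covariates. For each partition $\mathcal I$ that either algorithm produces from some forest and tolerance, let $H(\mathcal I)$ be the smallest $H$ among such forests. Then $\sum_{\mathcal I}e^{-H(\mathcal I)}\le1$.*

Thus $K$ small trees can create about $K^d$ clusters while having only about $K$ degrees of freedom. This gap limits overfitting. To obtain rates, we also need distant points to be separated by many trees.

**Definition 2.** *The resolution is $k=(K/f)\wedge n^{1/d}$. A forest is resolving if*
$$\|\mathbf x-\mathbf y\|\le\lambda\Big(\frac1k+\frac{D(\mathbf x,\mathbf y)}K\Big)\quad\text{for all }\mathbf x,\mathbf y\in[0,1]^d.$$

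**Lemma 3.** *Suppose that, independently for each tree and with probability $\pi_0>0$, the root is cut on a uniformly random coordinate at a uniformly random threshold. All other cuts are arbitrary. For $u\ge1$, with probability at least $1-Ke^{-u}$,*
$$\|\mathbf x-\mathbf y\|\le\frac{32d}{\pi_0}\cdot\frac{u+D(\mathbf x,\mathbf y)}K\quad\text{for all }\mathbf x,\mathbf y.$$

Taking $u=\ln^2n$ shows that, for $K\le n$, such a forest is resolving with probability tending to one. Randomizing a small fraction of the roots is enough, and every other cut may be fitted to the outcomes.

**Lemma 4.** *Let $L$ be fixed and the forest resolving. For both algorithms, $M=O(k^d)$, and $\delta(g)\lesssim k^{-a}+n^{-1/2}$ for every $a$-Hölder $g$.*

## 4 Theoretical Analysis

This section proves consistency, then a finite-sample expansion, and finally efficiency.

**Theorem 5.** *Let the forest, $K$, $L$ and $f$ depend on the data in any way. Suppose that $M/n$, $H/n$ and $\rho$ tend to zero in probability. Then, for either algorithm, $n_0/n\overset P\to0$,*
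$$\frac1n\sum_{i\text{ retained}}\big|(\hat\mu_1-\hat\mu_0)(I(i))-(\mu_1-\mu_0)(\mathbf X_i)\big|\overset P\to0,\qquad\text{and}\qquad\widehat{ATE}\overset P\to ATE.$$

The quantities $M$, $H$ and $\rho$ are observable, and $\mu_0,\mu_1,p$ need only be measurable. Take the forests of Lemma 3 with fixed $L$ and $f=\lceil\sqrt K\rceil$. Lemma 1, and Lemma 3 with $u=2\ln K$, show that the original algorithm is consistent whenever
$$K\to\infty\quad\text{and}\quad K^{d/2}+K\ln n=o(n).$$
The condition of Dong et al. (2025) allows only $K=O(\ln n)$.

Their proof also rests on shrinking clusters, which they deduce from their splitting rules. As printed, those rules require each child to hold at least $\alpha s_n$ instances, where $s_n$ is the subsample size. With $\alpha$ fixed, this does not suffice.

**Proposition 6.** *Fix $\alpha\in(0,0.2]$. Let $K=O(\ln n)$, $s_n\to\infty$ and $\ln K=o(s_n)$. Suppose that each tree has a random subsample of size $s_n$, and that every child node contains at least $\alpha s_n$ of its instances. There is a distribution with $ATE=0$, whose conditional outcome distribution function is Lipschitz in $\mathbf x$ and strictly increasing on $[-1,1]$, such that the original algorithm satisfies $P(\widehat{ATE}>c)\to1$ for some $c>0$.*

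So the condition on $\rho$ cannot be dropped. It does hold under the relative form of regularity used by Wager and Athey (2018).

**Corollary 7.** *Let each tree be grown on a random subsample of size $s_n$. Suppose that each child keeps at least a fraction $\alpha\in(0,1/2]$ of its parent's subsample instances, and each leaf holds between $l$ and $2l-1$ of them. Suppose also that, given the data, the subsample and the earlier cuts, each coordinate is cut with probability at least $\pi_0/d$. Then the original algorithm has*
$$E\rho\le C_d\,\frac K{K-f+1}\Big(\frac l{s_n}\Big)^{\zeta},\qquad\zeta=\frac{\alpha\pi_0}{4d\ln(1/\alpha)}.$$
*It is consistent if this bound tends to zero and $H+(KL/f)^d=o(n)$, where $L=\lfloor s_n/l\rfloor$.*

For example, let $K=O(\ln n)$ and $s_n/l=n^\epsilon$ with $0<\epsilon<1/d$. Then every tolerance gives a consistent estimate. This includes the range that Dong et al. (2025) leave open and the range they mark as forbidden.

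The next theorem is our main upper bound. Write $\delta_\mu=\delta(\mu_0)+\delta(\mu_1)$ and $\delta_p=\delta(p)$.

**Theorem 8.** *Assume $\eta\le p\le1-\eta$ and let $u\ge1$. With probability at least $1-9e^{-u}$, the following holds for all forests, all tolerances and both algorithms, with $v=H+u$:*
$$\Big|\widehat{ATE}-ATE-\frac1n\sum_i\psi_i\Big|\le C\Big\{\delta_\mu\delta_p+(\delta_\mu+\delta_p)\sqrt{\frac vn}+\frac{\sqrt{Mv}+v+n_0}n\Big\}.\tag{2}$$
*Moreover, $n_0\le C(M+v)$ for the original algorithm and $n_0\le Cv$ for Algorithm 1. The constant $C$ depends only on $\eta$.*

The confounding bias in (2) is a product, although no propensity model is fitted. A uniform law of large numbers would charge $\sqrt{(M+H)/n}$ for the data dependence. The bound (2) replaces this by second-order terms, which can be $o(n^{-1/2})$.

**Theorem 9.** *Let $L$ be fixed, $f=1$ and $K=\lfloor n^\kappa\rfloor$ with $0<\kappa<1/(d+1)$. Let the forest be resolving with probability tending to one, and otherwise arbitrary.*

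*(1) Suppose the distribution is in $\mathcal P(a,b)$, with $a\wedge b>1/2$ and $\kappa(a+b)>1/2$. Such a $\kappa$ exists exactly when $a+b>(d+1)/2$. Then Algorithm 1 satisfies*
$$\sqrt n\,(\widehat{ATE}-ATE)\overset d\to N(0,E\psi^2).$$
*For $d=1$, so does the original algorithm.*

*(2) Let $d\ge2$, and let $p\in[\eta,1-\eta]$ be $b$-Hölder with $b\in(1/2,1]$. Let $\tilde\mu_0,\tilde\mu_1$ take values in $[-1,1]$ and be independent of the sample. Suppose their $L^2(P)$ errors are $O_P(n^{-\gamma})$ with $\gamma+b\kappa>1/2$. Apply Algorithm 1 to the residuals $Y_i-\tilde\mu_{T_i}(\mathbf X_i)$ and add $n^{-1}\sum_i(\tilde\mu_1-\tilde\mu_0)(\mathbf X_i)$. The resulting estimator has the same limit.*

Since $a,b\le1$, part (1) concerns $d\le2$. Part (2) applies in every dimension $d\ge2$ as soon as $\gamma>1/2-b/(d+1)$. If the propensity is learned at its minimax rate, the usual product-rate condition (Chernozhukov et al., 2018; Lin and Han, 2025) requires more, namely $\gamma>1/2-b/(d+2b)$.

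## 5 Worst-Case Analysis

We now bound the risk from both sides and optimize over the hyperparameters.

Fix $L\ge2$. Consider all rules that map the data to a resolving forest of $K$ trees with at most $L$ leaves each. Let $\mathcal R(K,f)$ be the supremum of $E|\widehat{ATE}-ATE|$ for the original algorithm, over these rules and over $\mathcal P(a,b)$. Let $\mathcal R^*(K,f)$ be the same quantity for Algorithm 1. Put
$$\Phi(k,J)=\frac1{\sqrt n}+k^{-(a+b)}+k^{-(a\wedge b)}\sqrt{\frac Jn}+\frac{\sqrt{Jk^d}+J}n.$$

**Theorem 10.** *For all $d\ge1$ and $a,b\in(0,1]$, uniformly over $1\le f\le K$,*
$$\Phi(k,k)\lesssim\mathcal R^*(K,f)\lesssim\Phi(k,K),\qquad\Phi(k,k)+\frac{k^d}n\lesssim\mathcal R(K,f)\lesssim\Phi(k,K)+\frac{k^d}n.$$
*In addition, $\mathcal R(K,f)\ge c_dk^d/n$ for large $n$, with $c_d>0$ and no logarithmic loss.*

The bounds match when $f=1$ and $K\le n^{1/d}$. Discarding costs $k^d/n$. Dishonesty costs $k^{1/2-a\wedge b}/\sqrt n+k^{(d+1)/2}/n$. The last term arises because each of about $k$ cuts crosses $k^{d-1}$ clusters, whose errors add up like a random walk.

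**Corollary 11.** *(1) We have $\inf_{K,f}\mathcal R\approx n^{-\xi}$ and $\inf_{K,f}\mathcal R^*\approx n^{-\xi^*}$, where*
$$\xi=\min\Big\{\frac12,\ \frac{a+b}{2(a\vee b)+1},\ \frac{a+b}{a+b+d}\Big\},$$
$$\xi^*=\min\Big\{\frac12,\ \frac{a+b}{2(a\vee b)+1},\ \frac{2(a+b)}{2(a+b)+d+1},\ \frac{a+b}d\Big\}.$$

*(2) If only honest forests are allowed, the exponent of Algorithm 1 is $\min\{1/2,(a+b)/d\}$.*

*(3) For $a=b=1$, $d\ge2$ and every $K$,*
$$\mathcal R(K,\lceil\sqrt K\rceil)\approx1\wedge\Big(\frac1{\sqrt n}+\frac1K+\frac{K^{d/2}}n\Big).$$

*(4) If $K\ln n=o(n)$ and $K/(f\lambda)\to\infty$, then $\mathcal R(K,f)\to0$ if and only if $(K/f)^d=o(n)$.*

Part (3) is the sharp quantitative form of the theorem of Dong et al. (2025). It agrees with their experiments, where the error first falls and then rises with $K$. By part (1), $\xi^*<1/2$ whenever $a\wedge b<1/2$ or $a+b<(d+1)/2$. Hence neither threshold in Theorem 9(1) can be lowered.

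**Table 1.** Exact exponents for Lipschitz $\mu_0,\mu_1,p$.

| Method | $d\le2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| Original algorithm, no honesty | $1/2$ | $2/5$ | $1/3$ | $2/(d+2)$ |
| Algorithm 1, no honesty | $1/2$ | $1/2$ | $4/9$ | $2/d$ |
| Algorithm 1, honest forest | $1/2$ | $1/2$ | $1/2$ | $2/d$ |

For $d\ne4$, Algorithm 1 attains the matching rate of Viel et al. (2025) up to logarithms. It does so with Lipschitz regressions, an arbitrary covariate distribution and clusters chosen from the outcomes.

## 6 Conclusion

LILI clustering is consistent without honesty or smoothness, and with polynomially many trees. Its error consists of the efficient linear term, a product bias, a discarding bias and an overfitting bias. Tolerance doubling removes the discarding bias, and we have determined the exponent that remains.

Some limitations should be noted. The lower bounds concern the least favorable splitting rule, so a particular rule such as CART may do better. They are bounds for these two algorithms, not for all estimators. The exponents assume trees of bounded size, although Theorems 5 and 8 do not. We have not optimized the logarithms, so efficiency on the boundary $a+b=(d+1)/2$ remains open.

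## Appendix A

This appendix proves the results of Sections 3 to 5. Besides the Hoeffding, Chernoff and Berry–Esseen inequalities, we use three standard facts.

- *Bernstein's inequality* (Vershynin, 2018, Section 2.8). If $Q_1,\dots,Q_M$ are independent and $P(|Q_i|>t)\le4e^{-t/B}$, then for $v\ge1$, $|\sum(Q_i-EQ_i)|\le CB(\sqrt{Mv}+v)$ with probability at least $1-2e^{-v}$.
- *The VC bound* (Vershynin, 2018, Section 8.3). The empirical measure $P_s$ of $s$ i.i.d. points satisfies $E\sup_A|P_s(A)-P(A)|\le C_d/\sqrt s$, where $A$ ranges over boxes.
- *Khintchine's inequality* (Szarek, 1976). For independent uniform signs $\sigma_i$, $E|\sum\sigma_ic_i|\ge(\sum c_i^2/2)^{1/2}$.

**Proof of Lemma 1.** (1) Let $S_j$ be the number of cuts on coordinate $j$ in the forest, so that $\sum_jS_j\le KL$. Let $G_j(z)$ count those with threshold below $z$. A tree that separates $\mathbf x$ and $\mathbf y$ has a cut between $x_j$ and $y_j$ for some $j$. Hence $D(\mathbf x,\mathbf y)\le\sum_j|G_j(x_j)-G_j(y_j)|$. Two points with the same vector $(\lfloor dG_j(x_j)/t\rfloor)_{j\le d}$ therefore have $D<t$, and cannot both be centers. By the AM–GM inequality, the number of such vectors is at most $\prod_j(1+dS_j/t)\le(1+KL/t)^d$.

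(2) List the nodes of a tree in preorder, recording the cut coordinate, or $0$ for a leaf. This word determines the shape of the tree, and there are at most $(d+1)^{2L}$ such words. Also record the number of sample points in each leaf. This has at most $\binom{n+L}L\le(e(1+n/L))^L$ possibilities.

These records determine how the tree partitions the sample. Indeed, at each node the possible left children are nested, so their sizes identify them. Thus $K$ trees partition the sample in at most $e^{H-3KL}$ ways. With $K$ tolerances and two algorithms, the sum is at most $\sum_{K,L\ge1}2Ke^{-3KL}<1$. ∎

**Proof of Lemma 3.** Let $J=\lfloor\pi_0K/(8du)\rfloor$. The claim is trivial if $J=0$. Otherwise divide each axis into $J$ equal intervals. The number of random root cuts in a given interval is binomial with mean $\pi_0K/(dJ)\ge8u$. By Chernoff's inequality, all $dJ\le K$ counts are at least half their mean, with probability at least $1-Ke^{-u}$.

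At least $J|x_j-y_j|-2$ whole intervals lie between $x_j$ and $y_j$. Each root cut in them separates $\mathbf x$ from $\mathbf y$. Therefore $|x_j-y_j|\le2/J+2dD(\mathbf x,\mathbf y)/(\pi_0K)$. Finally, $2/J\le32du/(\pi_0K)$. ∎

**Proof of Lemma 4.** Number the passes $j=0,1,\dots$ and put $t_j=2^jf/K\le2$. The original algorithm makes only pass $0$. By Lemma 1, pass $j$ creates at most $((L+2)/t_j)^d$ clusters. Summing over $j$ and using $M\le n$ gives $M=O(k^d)$.

An instance placed in pass $j$ is within $\lambda(1/k+t_j)$ of its center. This is at most $2\lambda/k$ when $t_j\le1/k$, which includes $j=0$. There are $O(\ln n)$ other passes. Each receives only members of clusters of size below $m$ from the previous pass, hence $O(mt_j^{-d})$ instances. Since a mean minimizes the sum of squares,
$$\delta(g)^2\le\frac1n\sum_i\|\mathbf X_i-\mathbf X_{c(i)}\|^{2a}\lesssim k^{-2a}+\frac1n\max_{1/k\le t\le2}t^{2a-d}\le k^{-2a}+\frac{k^{d-2a}+2}n.$$
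The claim follows from $k^d\le n$. ∎

**Proof of Theorem 5.** Let $V$ be one of $T$, $TY$, $1-T$, $(1-T)Y$, and let $g(\mathbf x)=E[V\mid\mathbf X=\mathbf x]$. Condition on the covariates. For a fixed partition and fixed signs $\sigma_I$, Hoeffding's inequality gives
$$P\Big(\sum_I\sigma_I\sum_{i\in I}(V_i-g(\mathbf X_i))>\sqrt{2nv}\Big)\le e^{-v}.$$
Take $v=|\mathcal I|+H(\mathcal I)+\ln n$, and sum over signs and partitions using Lemma 1. With probability at least $1-1/n$,
$$\frac1n\sum_i|\bar V_{I(i)}-\bar g_{I(i)}|\le\sqrt{2(M+H+\ln n)/n}.\tag{3}$$
For any $g'$ with Lipschitz constant $\Lambda$,
$$\frac1n\sum_i|\bar g_{I(i)}-g(\mathbf X_i)|\le\frac2n\sum_i|g-g'|(\mathbf X_i)+2\Lambda\rho.$$
Lipschitz functions are dense in $L^1(P)$. With the law of large numbers, this gives $n^{-1}\sum_i|\bar V_{I(i)}-g(\mathbf X_i)|\overset P\to0$.

Put $p_i=p(\mathbf X_i)$, and set $\hat\mu_1(I)=0$ if $I$ has no treated instance. Then $\bar T_I\hat\mu_1(I)=\overline{TY}_I$. So, for $i\in I$,
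$$p_i|\hat\mu_1(I)-\mu_1(\mathbf X_i)|\le|p_i-\bar T_I|+|\overline{TY}_I-p_i\mu_1(\mathbf X_i)|,\qquad p_i\mathbf 1\{\bar T_I=0\}\le|p_i-\bar T_I|.\tag{4}$$
The averages over $i$ of the right sides tend to zero in probability. For $z_i\in[0,2]$ and $\epsilon>0$,
$$\frac1n\sum_iz_i\le\frac1{\epsilon n}\sum_ip_iz_i+\frac2n\#\{i:p_i<\epsilon\}.$$
By positivity, the factors $p_i$ on the left of (4) can therefore be removed. The same argument applies to the controls, which proves the first two claims. The third follows from them and the law of large numbers for $(\mu_1-\mu_0)(\mathbf X_i)$. ∎

**Proof of Proposition 6.** Let $\mathbf X$ be uniform and $B=[0,\alpha/2]^d$. Take a nonzero Lipschitz function $g$ with values in $[0,1]$ that vanishes outside $B$. Let $p=1/2+g/4$. Let $Y(0)=Y(1)$ have conditional density $(1+g(\mathbf x)y)/2$ on $[-1,1]$. Then $\mu_0=\mu_1=\mu=g/3$.

Here $L\le1/\alpha$, so $M+H=o(n)$ by Lemma 1. Apply (3). Then apply (4), with $p_i$ and $\mu_1(\mathbf X_i)$ replaced by $\bar p_I$ and $\overline{p\mu}_I/\bar p_I$, and likewise for the controls. This gives
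$$\widehat{ATE}=\sum_I\frac{|I|}n\cdot\frac{\overline{p\mu}_I-\bar p_I\bar\mu_I}{\bar p_I(1-\bar p_I)}+o_P(1)\ge\frac{\delta(g)^2}3+o_P(1).$$

With probability at least $1-Kde^{-\alpha s_n/6}\to1$, every subsample has fewer than $\alpha s_n$ points in each set $\{x_j\le\alpha/2\}$. All thresholds then exceed $\alpha/2$, so all instances in $B$ lie in one cluster. Hence
$$\delta(g)^2\ge\min_z\frac1n\sum_{\mathbf X_i\in B}(g(\mathbf X_i)-z)^2\overset P\to P(B)\operatorname{Var}(g(\mathbf X)\mid\mathbf X\in B)>0.\qquad∎$$

**Proof of Corollary 7.** Write $s=s_n$. We may assume $s\ge2l$. Put $h=\lfloor\ln(s/2l)/(4\ln(1/\alpha))\rfloor$. Every node of depth less than $h$ holds at least $\alpha^hs\ge2l$ subsample instances, so it is cut.

Fix a tree, and let $P_s$ be the empirical measure of its subsample. Let $\ell_j(A)$ be the length of the $j$th side of a node $A$. A cut on coordinate $j$ replaces $P_s(A)\ell_j(A)$ by a sum over the children that is at most $1-\alpha$ times as large. Other cuts preserve it. Summing over the nodes of depth $h$ gives $E\sum_AP_s(A)\ell_j(A)\le(1-\alpha\pi_0/d)^h$.

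There are $2^h\le s^{1/4}$ such nodes. By the VC bound, replacing $P_s$ with the empirical measure of the whole sample costs at most $C_ds^{-1/4}$. Since $\zeta\le1/4$, the diameter of the leaf of $\mathbf X_i$, averaged over $i$, has expectation at most $C_d(l/s)^\zeta$.

Each instance shares a leaf with its center in at least $K-f+1$ trees. So $(K-f+1)\|\mathbf X_i-\mathbf X_{c(i)}\|$ is at most the sum of the diameters of its $K$ leaves. This proves the bound. Consistency follows from Lemma 1 and Theorem 5. ∎

**Proof of Theorem 8.** Condition on the covariates, and fix a partition $\mathcal I$ and a number $v\ge1$. If $I$ has no instance with $T_i=t$, now define $\hat\mu_t(I)$ as the mean of $\mu_t(\mathbf X_i)$ over $I$. Let
$$\widetilde{ATE}=\frac1n\sum_{I\in\mathcal I}|I|(\hat\mu_1(I)-\hat\mu_0(I)),\qquad\text{so that}\qquad|\widehat{ATE}-\widetilde{ATE}|\le\frac{4n_0}n.$$
Then $n(\widetilde{ATE}-ATE)-\sum_i\psi_i$ equals $\sum_IZ_I$ minus the analogous sum for the controls, where
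$$Z_I=|I|\hat\mu_1(I)-\sum_{i\in I}\Big(\mu_1(\mathbf X_i)+\frac{T_i\varepsilon_i}{p_i}\Big),\qquad\varepsilon_i=Y_i(1)-\mu_1(\mathbf X_i).$$
Within one cluster, write $N=|I|$, $N_1=\sum T_i$ and $\hat\mu=\hat\mu_1(I)$. Let $\bar\mu$ and $\bar p$ be the cluster means of $\mu_1$ and $p$. Put $\beta_i=\mu_1(\mathbf X_i)-\bar\mu$ and
$$B_I=\Big(\sum_{i\in I}\beta_i^2\sum_{i\in I}(p_i-\bar p)^2\Big)^{1/2}.$$
By Cauchy–Schwarz, $\sum_IB_I\le n\delta_\mu\delta_p$.

*Step 1: the mean.* Let $w_i=E[T_i/N_1]$, with $0/0=0$. Ignorability and $\sum\beta_i=0$ give
$$EZ_I=N\sum_i\beta_iw_i=\sum_{i<j}(\beta_i-\beta_j)(w_i-w_j).$$
Only the event $T_i\ne T_j$ contributes to $w_i-w_j$, and $p_i(1-p_j)-p_j(1-p_i)=p_i-p_j$. Therefore
$$EZ_I=\sum_{i<j}(\beta_i-\beta_j)(p_i-p_j)\,\omega_{ij},\qquad\omega_{ij}=E\frac1{1+N_1-T_i-T_j}.\tag{5}$$
Comparison with a $\mathrm{Bin}(N-2,\eta)$ variable gives $1/N\le\omega_{ij}\le1/((N-1)\eta)\le2/(N\eta)$. Now use Cauchy–Schwarz and the identity $\sum_{i<j}(z_i-z_j)^2=N\sum_i(z_i-\bar z)^2$. We obtain $|EZ_I|\le2B_I/\eta$. For $N=1$, both sides are zero.

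*Step 2: the fluctuation.* Put $W=N_1-N\bar p$ and $U=\sum T_i(Y_i-\bar\mu)=N_1(\hat\mu-\bar\mu)$. Even when $N_1=0$,
$$N\bar p(\hat\mu-\bar\mu)=U-W(\hat\mu-\bar\mu).\tag{6}$$
Hence $Z_I=A_I+Q_I$, where
$$A_I=\sum_{i\in I}T_i\Big\{\Big(\frac1{\bar p}-\frac1{p_i}\Big)\varepsilon_i+\frac{\beta_i}{\bar p}\Big\},\qquad Q_I=-\frac{W(\hat\mu-\bar\mu)}{\bar p}.$$
The terms of $\sum_IA_I$ are independent and bounded by $C(|p_i-\bar p|+|\beta_i|)$. By Hoeffding's inequality, with probability at least $1-2e^{-v}$,
$$\Big|\sum_I(A_I-EA_I)\Big|\le C(\delta_\mu+\delta_p)\sqrt{nv}.$$

Since $|\hat\mu-\bar\mu|\le2$, (6) gives $|\hat\mu-\bar\mu|\le(|U|+2|W|)/(N\eta)$. Also $|W|\le N$ and $|EU|=|\sum(p_i-\bar p)\beta_i|\le B_I$. Thus
$$|Q_I|\le\eta^{-2}(B_I+3S_I),\qquad S_I=\frac{W^2+(U-EU)^2}N.$$
By Hoeffding's inequality, $P(S_I>t)\le4e^{-ct}$ for an absolute $c>0$, whatever the cluster size.

Let $Q_I'$ be $Q_I$ clipped to $[-\eta^{-2}B_I,\eta^{-2}B_I]$. Then $|Q_I'-EQ_I'|\le2\eta^{-2}B_I$ and $|Q_I-Q_I'|\le3\eta^{-2}S_I$. Apply Bernstein's inequality to the independent variables $Q_I-Q_I'$. With probability at least $1-2e^{-v}$,
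$$\Big|\sum_I(Q_I-EQ_I)\Big|\le C(n\delta_\mu\delta_p+\sqrt{Mv}+v).$$
Steps 1 and 2 apply equally to the controls. So (2) holds with probability at least $1-8e^{-v}$.

*Step 3: discarding.* Clusters are discarded independently, each with probability at most $2e^{-\eta|I|}$. With $\Gamma=\sum_Ie^{-\eta|I|/2}$,
$$Ee^{\eta n_0/2}\le\prod_I(1+2e^{-\eta|I|/2})\le e^{2\Gamma}.$$
So $n_0\le2(2\Gamma+v)/\eta$ with probability at least $1-e^{-v}$. Always $\Gamma\le M$. In Algorithm 1 at most one cluster has fewer than $m$ members, so $\Gamma\le1+ne^{-\eta m/2}\le C$.

*Step 4: uniformity.* Take $v=H(\mathcal I)+u$ and sum the failure probabilities over all partitions. By Lemma 1 the total is at most $9e^{-u}$. The bounds increase with $v$, so they also hold with $v=H+u$. ∎

**Proof of Theorem 9.** Here $k=K$. Take $u=\ln n$, so that $v\lesssim K$.

(1) By Lemma 4, with probability tending to one the right side of (2) is
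$$\lesssim K^{-(a+b)}+K^{1/2-a\wedge b}n^{-1/2}+K^{(d+1)/2}/n.$$
Each term is smaller than $n^{-1/2}$ by a power of $n$. For $d=1$, so is the extra term $M/n\lesssim K/n$ of the original algorithm. The central limit theorem for $\sum\psi_i$ finishes the proof.

(2) Condition on $\tilde\mu_0,\tilde\mu_1$ and apply Theorem 8 to the residuals divided by $2$. After adding the sample mean of $\tilde\mu_1-\tilde\mu_0$, the linear term is again $n^{-1}\sum\psi_i$. Now $\delta_\mu$ is at most the sum of the empirical $L^2$ norms of $\tilde\mu_t-\mu_t$, which is $O_P(n^{-\gamma})$ by Markov's inequality. Up to logarithms, the remainder is
$$O_P\big(n^{-\gamma}(K^{-b}+n^{-1/2})+(n^{-\gamma}+K^{-b})\sqrt{K/n}+K^{(d+1)/2}/n\big).$$
Since $\kappa<1/3$, we have $\gamma>1/2-\kappa>\kappa/2$. Every term is again polynomially smaller than $n^{-1/2}$. ∎

**Proof of Theorem 10.** For the upper bounds, take $u=\ln n$ in Theorem 8. Use $v\lesssim K$, Lemma 4 and $E|n^{-1}\sum\psi_i|\le C/\sqrt n$. The exceptional event contributes at most $36/n$.

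For the lower bounds, let $n$ be large, $\mathbf X$ uniform and $Y(0)=0$. Call an event *negligible* if its probability is $O(ne^{-c\lambda})$, which is smaller than every power of $1/n$.

*Grid forests.* Consider a product grid with at most $k/2$ cuts, all of whose slabs have width at most $\lambda/k$. Use each cut in $\lceil K/k\rceil$ trees with two leaves, and leave the other trees uncut. This needs at most $K$ trees.

If $N$ cuts lie between $x_j$ and $y_j$, then $|x_j-y_j|\le(N+1)\lambda/k$ and $D(\mathbf x,\mathbf y)\ge NK/k$. So the forest is resolving. Since $K/k\ge f$, the first pass returns exactly the nonempty cells.

Let $q=\lceil k/\lambda\rceil$, and take the regular grid with $q^d$ cells. Divide each cell into a lower and an upper half along the first coordinate. Put
$$\nu=\frac n{2q^d}\ge\frac\lambda4,\qquad\varphi(\mathbf x)=\sin(2\pi qx_1).$$
The function $q^{-a}\varphi/8$ is $a$-Hölder, and likewise with $b$. All propensities below lie in $[3/8,5/8]$.

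Let $\mathcal E_0$ be the event that each half holds between $\nu/2$ and $2\nu$ instances, and that the sample mean of $\varphi$ is at least $1/2$ in each lower half and at most $-1/2$ in each upper half. The population means are $\pm2/\pi$. Let $\mathcal E$ require in addition that each half has at least $\nu/8$ instances of each treatment group. By the Chernoff and Hoeffding inequalities, the complement of $\mathcal E$ is negligible. On $\mathcal E$ we have $\nu/2\ge m$, so no cell or half is re-clustered or discarded, and the two algorithms agree.

*Step 1: confounding.* Take $Y(1)=q^{-a}\varphi(\mathbf X)/8$, $p=1/2+q^{-b}\varphi/8$ and the regular grid. On $\mathcal E$, the estimate equals $\widetilde{ATE}$ computed on the cells. Every term of (5) is nonnegative, and $\omega_{ij}\ge1/N$. Since $\varphi$ has variance $1/2$ in each cell,
$$E\,\widetilde{ATE}-ATE\ge\frac{q^{-(a+b)}}{64}E\,\delta(\varphi)^2\ge\frac{q^{-(a+b)}}{64}\cdot\frac{n-q^d}{2n}\ge\frac{q^{-(a+b)}}{256}.$$
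This gives the term $k^{-(a+b)}$. If $k\le\lambda$, then $q=1$ and the risk is bounded away from zero, which proves all the lower bounds. From now on let $k>\lambda$, so that $q\le2k/\lambda$.

*Step 2: sampling error.* Take $p=1/2$, the regular grid, and an independent uniform sign $Y(1)$. Given the covariates and treatments, on $\mathcal E$ the estimate is a weighted sum of at most $n$ signs, with weights summing to one. Khintchine's inequality gives a risk of at least $P(\mathcal E)/\sqrt{2n}$.

*Step 3: overfitting.* In each of the $q$ slabs along the first coordinate, a rule may add the midpoint cut. This is allowed because $(d+1)q\le k/2$. For the two halves of a cell, let $n_1,n_2$ be the sizes, $t_1,t_2$ the treated counts and $y_1,y_2$ the treated means. On $\mathcal E$, splitting the cell changes $n\widehat{ATE}$ by
$$\Delta=n_1y_1+n_2y_2-(n_1+n_2)\frac{t_1y_1+t_2y_2}{t_1+t_2}=\frac{n_1n_2}{t_1+t_2}(y_1-y_2)F,\qquad F=\frac{t_2}{n_2}-\frac{t_1}{n_1}.$$
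Set $\Delta=0$ if $t_1t_2=0$. Let $\Sigma_j$ be the sum of $\Delta$ over the $q^{d-1}$ cells of slab $j$.

One rule adds the cuts with $\Sigma_j>0$, and another adds those with $\Sigma_j<0$. On $\mathcal E$, their estimates differ by $n^{-1}\sum_j|\Sigma_j|$, a quantity that never exceeds $2$. So, up to a negligible term, one of the two rules has risk at least $(2n)^{-1}\sum_jE|\Sigma_j|$.

Condition on covariates in $\mathcal E_0$. The variables $\Delta$ are then independent across cells, and $n_1n_2/(t_1+t_2)\ge\nu/4$. We claim that $P(\Delta\ge z)\ge c$ and $P(\Delta\le-z)\ge c$, for an absolute $c>0$, in each of these models.

| Model | $p$ | $Y(1)$ | $z$ |
|---|---|---|---|
| A | $1/2$ | uniform sign | $1/4$ |
| B | $1/2+q^{-b}\varphi/8$ | uniform sign | $\sqrt\nu\,q^{-b}/32$ |
| C | $1/2$ | $q^{-a}\varphi(\mathbf X)/8$ | $\sqrt\nu\,q^{-a}/64$ |

Since $\nu\to\infty$, the Berry–Esseen inequality shows that the standardized $F$ is asymptotically normal, uniformly over $\mathcal E_0$. In A and C, $F$ has mean zero and variance at least $1/(4\nu)$. So each of the events $\pm F\ge\nu^{-1/2}$ has probability bounded below. In B, $EF\le-q^{-b}/8$, so $F\le-q^{-b}/8$ with probability at least $1/2-o(1)$.

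In A and B, condition further on treatments with $t_1,t_2\ge\nu/8$, an event of probability $1-o(1)$. Then $y_1-y_2$ is centered, has variance at least $1/\nu$, and is asymptotically normal after standardization. So each of the events $\pm(y_1-y_2)\ge\nu^{-1/2}$ has probability bounded below. In C, Chebyshev's inequality shows that the treated mean of $\varphi$ in a half is within $o_P(1)$ of its mean over that half. Hence $y_1-y_2\ge q^{-a}/16$ with probability $1-o(1)$. Multiplying the three factors proves the claim.

Let $\Delta'$ denote conditionally independent copies. The differences $\Delta-\Delta'$ are symmetric, and $E|\Delta-\Delta'|\ge2c^2z$. Khintchine's inequality and Cauchy–Schwarz give
$$2E|\Sigma_j|\ge E\Big|\sum(\Delta-\Delta')\Big|\ge\frac{\sum E|\Delta-\Delta'|}{\sqrt{2q^{d-1}}}\ge c^2z\,q^{(d-1)/2}.$$
The risk is therefore at least a constant times $zq^{(d+1)/2}/n$. In the three models this is of order
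$$\frac{q^{(d+1)/2}}n,\qquad q^{-b}\sqrt{\frac qn},\qquad q^{-a}\sqrt{\frac qn}.$$
Since $q\approx k$, Steps 1 to 3 give the lower bound $\Phi(k,k)$ for both algorithms.

*Step 4: discarding.* Consider the original algorithm and let $r=\lfloor k/(4d)\rfloor\ge k/(8d)$. Divide each of the coordinates $2,\dots,d$ into $r$ equal slabs. At the right end of the first coordinate, place $r$ thin slabs of width $r^{d-1}/(4n)$. They lie in $[3/4,1]$. Divide the rest of that coordinate into $q$ equal slabs. This grid has at most $dr+q\le k/2$ cuts and widths at most $\lambda/k$.

Each of the $r^d$ thin cells has volume $1/(4n)$, and so holds exactly one instance with probability at least $3/16$. Hence $En_0\ge3r^d/16$. Every other cell has volume at least $3\lambda/(8n)$.

Take $p=1/2$, and let $Y(1)$ be the first coordinate of $\mathbf X$, with sample mean $\bar x$. Condition on the covariates and on the treated count of each cell. Outside a negligible event, $\bar x\le5/8$ and every cell that is not thin is retained. The treated instances form a uniformly random subset of each cell. So the conditional mean of $\widehat{ATE}$ is the mean first coordinate of the retained instances, namely
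$$\bar x-\frac1{n-n_0}\sum_{i\text{ discarded}}(X_{i1}-\bar x)\le\bar x-\frac{n_0}{8n}.$$
Since $E\bar x=ATE$, the absolute bias is at least $3r^d/(128n)$ minus a negligible term. This is at least $c_dk^d/n$. ∎

**Proof of Corollary 11.** (1) For the lower bounds, balance the decreasing term $k^{-(a+b)}$ against each increasing term:

- $k^{1/2-a\wedge b}n^{-1/2}$ gives the exponent $(a+b)/(2(a\vee b)+1)$ when $a\wedge b<1/2$. Otherwise that exponent is at least $1/2$ and plays no role;
- $k^{(d+1)/2}/n$ gives $2(a+b)/(2(a+b)+d+1)$;
- $k^d/n$, present only for the original algorithm, gives $(a+b)/(a+b+d)$.

The constraint $k\le n^{1/d}$ gives $(a+b)/d$, and the term $n^{-1/2}$ gives $1/2$. For the upper bounds, take $f=1$ and $K=\lfloor n^{\xi/(a+b)}\rfloor$ or $\lfloor n^{\xi^*/(a+b)}\rfloor$. Then $k=K$, and each term of Theorem 10 is $O(n^{-\xi})$ or $O(n^{-\xi^*})$, respectively.

(2) Given the covariates and an honest forest, the partition is fixed. Steps 1 to 3 in the proof of Theorem 8 then apply with $v=\ln n$, and the risk is $\lesssim\Phi(k,1)$. Take $f=1$ and $K=\lfloor n^{1/d}\rfloor$. Steps 1 and 2 in the proof of Theorem 10 use a nonrandom forest, so they give the matching lower bound.

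(3) If $K/f>n^{1/d}$, both sides are of constant order. Otherwise $\sqrt K/2\le k\le\sqrt K$. Since $K\le K^{d/2}$, both bounds of Theorem 10 reduce to the stated expression.

(4) Necessity follows from $\mathcal R\ge c_dk^d/n$. Conversely, suppose $(K/f)^d=o(n)$. Then $M+H=o(n)$, and every instance is within $2\lambda/k\to0$ of its center. So $\delta_\mu,\delta_p\to0$ uniformly, and Theorem 8 with $u=\ln n$ gives $\mathcal R\to0$. ∎
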